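\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Ratio Theorem in an Abstract Model for Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of a branch-and-bound tree depends on the variables chosen for branching.
Le Bodic and Nemhauser study this dependence in a model where each variable improves the dual bound by fixed amounts.
Their main theorem says that the smallest tree built from several variables grows at the same asymptotic ratio as the tree built from the best variable alone.
We prove this theorem with one induction and one telescoping sum of squares.
The argument gives both the existence and the value of the limit, and it covers one variable and several variables at once.
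It also shows that their conjecture on optimal branching, which is false in general, holds when the best variable is unique and has coprime gains.
\end{abstract}

\section{Introduction}
Branch \& Bound (B\&B) solves a mixed integer program by dividing it into subproblems until each of them can be discarded on the strength of its dual bound.
Branching on a variable creates two subproblems, and the two resulting improvements of the bound are called the \emph{gains} of the variable.
Le Bodic and Nemhauser \cite{LN} introduced a model in which the gains are constants.
They attach to each variable a \emph{ratio}, which measures how fast the tree grows with the gap to be closed, and they derive branching rules from it.
These rules are now part of the solver SCIP \cite{ALM}.

The use of the smallest ratio is justified by \cite[Theorem 7]{LN}: an optimal combination of variables has the ratio of the best one among them.
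That theorem extends and depends on \cite[Theorem 4]{LN}, which determines the ratio of a single variable.
(We use the numbering of the arXiv version.)
The two proofs are separate arguments on upper and lower limits, and together they fill Appendix A of \cite{LN}.
Our contribution is a single proof of both theorems, about half a page long, which relies on no earlier result about branching or recurrences.
The complexity results of \cite{LN} are independent of these theorems and are not considered here.

Section \ref{sec:model} recalls the model, and Section \ref{sec:svb} states the results for one variable.
Section \ref{sec:mvb} contains the main theorem and its proof.
Section \ref{sec:use} applies the proof to the choice of the branching variable, and Section \ref{sec:concl} concludes.
The appendix proves two side results, neither of which is needed for the main theorem.

\section{Abstract Branch \& Bound model}\label{sec:model}
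We need three notions from \cite{LN}.
\begin{definition}
A \emph{variable} is a pair $(l,r)$ of integers with $1\le l\le r$, called its gains.
\end{definition}
\begin{definition}
A \emph{B\&B tree} is a finite rooted tree in which every inner node has two children and is labeled by a variable.
The root has value $0$.
The children of a node with value $g$ and label $(l,r)$ have values $g+l$ and $g+r$.
\end{definition}
\begin{definition}
A B\&B tree \emph{closes the gap} $G\in\mathbb{Z}$ if all its leaves have value at least $G$.
\end{definition}
We write $t(G)$ for the least number of nodes in a tree that closes $G$, where each available variable may be used any number of times.
All limits in $G$ are taken as $G\to\infty$ through the integers.

\section{The \textsc{Single Variable Branching} problem}\label{sec:svb}
In \textsc{Single Variable Branching} (SVB), one variable $(l,r)$ is available.
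The root alone closes any gap $G\le0$.
For $G\ge1$, the two subtrees of the root must close $G-l$ and $G-r$, so
\[
t(G)=\begin{cases}1&\text{if }G\le0,\\ 1+t(G-l)+t(G-r)&\text{if }G\ge1.\end{cases}
\]

\subsection{The characteristic polynomial}
The characteristic polynomial of $(l,r)$ is $p(x)=x^r-x^{r-l}-1$.
For $x\ge1$, the equation $p(x)=0$ is equivalent to $x^{-l}+x^{-r}=1$.
The left side is continuous and decreases strictly from $2$ towards $0$ on $[1,\infty)$.
Hence $p$ has exactly one root $\varphi>1$, and
\begin{equation}\label{eq:weights}
x^{-l}+x^{-r}\ge1\quad\text{for }1\le x\le\varphi,\qquad\text{with equality exactly at }x=\varphi.
\end{equation}
We call $\varphi$ the \emph{ratio} of the variable.
It is the $\tau$-value of Kullmann \cite{Kullmann}.

\subsection{Asymptotic study}
The name is explained by the following result.
\begin{theorem}[{\cite[Theorem 4]{LN}}]\label{th:svb}
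In SVB,
\[
\lim_{G\to\infty}\sqrt[l]{\frac{t(G+l)}{t(G)}}=\lim_{G\to\infty}\sqrt[r]{\frac{t(G+r)}{t(G)}}=\varphi .
\]
\end{theorem}
\begin{proof}
This is the case $n=1$ of Theorem \ref{th:mvb}, which is proved directly below.
\end{proof}

It is easier to determine $t(G)$ up to a constant factor.
Bounds on the number of leaves in terms of $\tau$-values are given in \cite{Kullmann}, and Jiang \cite[Theorem 3.1]{Jiang} shows by induction that $\varphi^G\le (t(G)+1)/2\le\varphi^{G+r}$ for $G>0$.
Such bounds give $t(G)^{1/G}\to\varphi$.
They do not force the quotients in Theorem \ref{th:svb} to converge, as the sequence $(2+\sin G)\varphi^G$ shows.
The existence of the limit is the real difficulty.

In \cite{LN}, the proof of Theorem \ref{th:svb} also yields a method for computing $\varphi$.
So that nothing is lost by replacing that proof, we justify the method separately.
\begin{proposition}[{\cite[Corollary 5]{LN}}]\label{prop:iter}
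The iterates of $f(x)=1+1/(x^{l/r}-1)$, started at $x=2$, converge to $\varphi^r$.
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:iter}.
\end{proof}

\section{The \textsc{Multiple Variable Branching} problem}\label{sec:mvb}
In \textsc{Multiple Variable Branching} (MVB), there are $n\ge1$ variables $(l_i,r_i)$, with ratios $\varphi_i$.
Minimizing over the label of the root gives
\begin{equation}\label{eq:t}
t(G)=\begin{cases}1&\text{if }G\le0,\\ 1+\min\limits_{1\le i\le n}\bigl(t(G-l_i)+t(G-r_i)\bigr)&\text{if }G\ge1.\end{cases}
\end{equation}
From now on $\varphi=\min_i\varphi_i$, and a variable is called \emph{best} if its ratio is $\varphi$.

\subsection{Motivating example}
Anderson, Le Bodic and Morgan \cite[Section 2.2]{ALM} solve \eqref{eq:t} for the variables $(2,4)$ and $(3,3)$.
The best variable is $(3,3)$, with $\varphi=\sqrt[3]{2}$, yet $(2,4)$ is strictly preferable at the root for every large $G\equiv2\pmod 6$.
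The quotient $t(G+1)/t(G)$ approaches $\frac43$, $\frac54$ and $\frac65$ in turn, while $t(G+3)/t(G)$ tends to $2$.
Thus the minimum in \eqref{eq:t} need not settle on one variable, and the step in the quotient matters.
We will only use that branching on a best variable is always \emph{allowed}, and we will take its gains as steps.

\subsection{Asymptotic study}
The last assertion of the next theorem is \cite[Theorem 7]{LN}.
\begin{theorem}\label{th:mvb}
Let $(l,r)$ be a best variable, and let $s$ be a positive multiple of $l$ or of $r$.
Then $t(G+s)/t(G)\to\varphi^s$.
In particular, if $z$ is the least common multiple of all the gains $l_i$ and $r_i$, then
\[
\lim_{G\to\infty}\sqrt[z]{\frac{t(G+z)}{t(G)}}=\min_i\varphi_i .
\]
\end{theorem}
\begin{proof}
Put $w_G=(t(G)+1)\,\varphi^{-G}$.
For $G\ge1$, recurrence \eqref{eq:t} becomes
\begin{equation}\label{eq:w}
w_G=\min_i\bigl(\varphi^{-l_i}w_{G-l_i}+\varphi^{-r_i}w_{G-r_i}\bigr).
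\end{equation}
We have $w_G\ge2$ for $G\le0$, and $\varphi^{-l_i}+\varphi^{-r_i}\ge1$ for every $i$ by \eqref{eq:weights}.
By induction, $w_G\ge2$ for all $G$.

Let $a=\varphi^{-l}$ and $b=\varphi^{-r}$, so that $a+b=1$.
For $G\ge1$, equation \eqref{eq:w} gives $aw_{G-l}+bw_{G-r}\ge w_G>0$, and therefore
\begin{align*}
&a(w_{G-l}-w_G)^2+b(w_{G-r}-w_G)^2\\
&\qquad=aw_{G-l}^2+bw_{G-r}^2+w_G^2-2w_G\,(aw_{G-l}+bw_{G-r})\\
&\qquad\le a(w_{G-l}^2-w_G^2)+b(w_{G-r}^2-w_G^2).
\end{align*}
Sum over $G=1,\dots,N$.
Both differences in the last line telescope, so
\[
\sum_{G=1}^N\Bigl(a(w_{G-l}-w_G)^2+b(w_{G-r}-w_G)^2\Bigr)
\le a\sum_{G=1-l}^{0}w_G^2+b\sum_{G=1-r}^{0}w_G^2 .
\]
The right side does not depend on $N$.
Hence the terms on the left tend to $0$, that is,
\begin{equation}\label{eq:diff}
w_{G+l}-w_G\to0\qquad\text{and}\qquad w_{G+r}-w_G\to0 .
\end{equation}

Adding $s/l$ or $s/r$ such differences gives $w_{G+s}-w_G\to0$.
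Since $w_G\ge2$ and $\varphi^{-G}\to0$, we conclude that
\[
\frac{t(G+s)}{t(G)}=\varphi^s\,\frac{w_{G+s}-\varphi^{-G-s}}{w_G-\varphi^{-G}}\longrightarrow\varphi^s. \qedhere
\]
\end{proof}

The ingredients of this proof have well-known sources.
Division by $\varphi^G$ is the usual normalization in renewal theory, and the case $n=1$ can also be deduced from the renewal theorem of Erd\H{o}s, Feller and Pollard \cite{EFP}, or by locating the complex roots of $p$.
The bound $w_G\ge2$ is the lower bound on the number of leaves found in \cite{Kullmann,Jiang}.
The inequality $w_G\le aw_{G-l}+bw_{G-r}$ is close to those of Copson \cite{Copson}, who proved that a bounded sequence converges if $x_m\le\sum_{k=1}^r c_kx_{m-k}$, where the $c_k$ are strictly positive and sum to $1$.
To follow that route one would have to prove a version allowing zero coefficients, and then apply it on each residue class modulo $\gcd(l,r)$.

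What shortens the proof is that the theorem needs only \eqref{eq:diff}, not the convergence of $w_G$, and that \eqref{eq:diff} follows from expanding a square.
The expansion is the standard one that bounds the quadratic variation of a bounded nonnegative submartingale.
We have not seen it applied to this model.
It requires no upper bound on $w_G$, no subsequences, no divisibility argument, and no separate treatment of ties or of the case $l=r$.

The proof also bypasses a step in Appendix A.2 of the arXiv version of \cite{LN} that we could not justify.
There, the inequality $\alpha<\varphi_i$ for an auxiliary number $\alpha$ is treated as a contradiction, although only $\alpha\le\varphi_i$ has been shown and $\alpha=1$ is an admissible value.

\section{Using the ratio to choose a branching variable}\label{sec:use}
Conjecture 1 of \cite{LN} asserts that the best variable is an optimal choice at the root for all large gaps.
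The example of \cite{ALM} recalled above refutes it.
However, \eqref{eq:diff} shows that such a failure requires a common divisor of the gains, and it also gives the asymptotic form of $t(G)$.

\begin{corollary}\label{cor:exact}
Let $d$ be the greatest common divisor of the gains of all best variables.
\begin{enumerate}
\item There are constants $C_0,\dots,C_{d-1}\ge2$ such that $t(G)/\varphi^G\to C_j$ along the gaps $G\equiv j\pmod d$.
\item If $d=1$, then for all large $G$ the minimum in \eqref{eq:t} is attained only by best variables.
\end{enumerate}
In particular, the conjecture holds if the best variable is unique and has coprime gains.
\end{corollary}
\begin{proof}
The proof is in Appendix \ref{app:exact}.
\end{proof}

The first part makes precise the approximation $t(G)\approx\varphi^{G-F}t(F)$ used in \cite{LN}: its relative error tends to $0$ as $F,G\to\infty$ with $F\equiv G\pmod d$.
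The second part applies to the running example of \cite{LN}, with variables $(10,10)$ and $(2,49)$.
It confirms that $(2,49)$ is the only optimal choice at the root for all sufficiently large gaps, in agreement with the computations reported there.

\section{Conclusions}\label{sec:concl}
After normalization, the minimum tree-size is bounded away from zero and is at most a fixed average of two of its earlier values.
These two facts suffice for both ratio theorems of \cite{LN}.

The sum of squares bounds the number of gaps at which a difference in \eqref{eq:diff} exceeds a given size, but it does not locate the last of them.
How large must the gap be, in terms of the gains, before the second part of Corollary \ref{cor:exact} applies?
Can the constants $C_j$ be computed efficiently?

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:iter}}\label{app:iter}
Since $\varphi^{-l}+\varphi^{-r}=1$, we have $f(\varphi^r)=1/(1-\varphi^{-l})=\varphi^r$.
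If $l=r$, this fixed point is the starting point $2$, so assume that $\theta=l/r<1$.
In the coordinate $y=\log(x-1)$, the iteration starts at $0$ and applies the map
\[
h(y)=-\log\bigl((1+e^y)^\theta-1\bigr),
\]
which fixes $y^*=\log(\varphi^r-1)$.
With $x=1+e^y$,
\[
|h'(y)|=\frac{\theta x^{\theta-1}(x-1)}{x^\theta-1}<1,
\]
because $x^\theta-1=\int_1^x\theta u^{\theta-1}\,du$ and the integrand is strictly decreasing.
On the compact interval $\{y:|y-y^*|\le|y^*|\}$, which contains $0$, we thus have $|h'|\le\kappa$ for some $\kappa<1$.
Hence $|h(y)-y^*|\le\kappa|y-y^*|$ on this interval, so the iterates remain in it and converge to $y^*$. \qed

\subsection{Proof of Corollary \ref{cor:exact}}\label{app:exact}
We keep the notation of the proof of Theorem \ref{th:mvb}.
The integers $s$ for which $w_{G+s}-w_G\to0$ form a subgroup of $\mathbb{Z}$.
By \eqref{eq:diff} it contains the gains of every best variable, and hence every multiple of $d$.
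Fix a best variable $(l,r)$ and set
\[
E_G=a\sum_{k=0}^{l/d-1}w_{G-kd}+b\sum_{k=0}^{r/d-1}w_{G-kd}.
\]
Then $E_G>0$, and $E_G-E_{G-d}=w_G-aw_{G-l}-bw_{G-r}\le0$ for $G\ge1$.
So $E_G$ converges along each residue class modulo $d$.
Since $w_{G-kd}-w_G\to0$ for each $k$, we also have $E_G-\frac{al+br}{d}\,w_G\to0$.
Therefore $w_G$ has a limit $C_j\ge2$ along the class of $j$.
The first part follows, because $t(G)/\varphi^G=w_G-\varphi^{-G}$.

Now let $d=1$, and let $i$ be a variable with $\varphi_i>\varphi$.
The term of index $i$ in \eqref{eq:w} tends to $(\varphi^{-l_i}+\varphi^{-r_i})C_0$, which exceeds $C_0$ by \eqref{eq:weights}, whereas the minimum $w_G$ tends to $C_0$.
So for large $G$ the index $i$ does not attain the minimum in \eqref{eq:w}, or equivalently in \eqref{eq:t}.
There are finitely many variables, which proves the second part. \qed

\end{document}
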